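# A SHORT PROOF OF A CORRECTED MEAN SQUARED ERROR FORMULA FOR KERNEL COVARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hall, Fisher and Hoffmann (1994, Theorem 3.1) expanded the mean squared error of a kernel estimator of the covariance of a stationary process. Their statement is false as printed. This paper gives a short, elementary proof of a corrected statement, covering both their sampling designs, both forms of their estimator and all their bandwidths. One domination condition on fourth moments is added, in a stronger form for regularly spaced data, and counterexamples show that neither form can simply be omitted. The corrected expansion has an extra variance term for random designs, and rules out the superefficiency claimed at lag zero.

AMS *subject classifications*. Primary 62G05; secondary 62M10.
*Key words and phrases*. Covariance, kernel, mean squared error, random design, stationary process.

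## 1. Introduction

Kernel smoothing allows the covariance $\rho$ of a stationary process $X$ to be estimated from irregularly spaced observations, with no parametric model. Given times $t_1,\dots,t_n$, write $t_{ij}=t_i-t_j$, $\overline X=n^{-1}\sum X(t_i)$ and $K_{ij}=K\{(t-t_{ij})/h\}$, where $K$ is a kernel and $h$ a bandwidth. Hall, Fisher and Hoffmann (1994), henceforth HFH, introduced

$$
\widehat\rho(t)=\sum_{i,j}K_{ij}\{X(t_i)-\overline X\}\{X(t_j)-\overline X\}\Big/\sum_{i,j}K_{ij},
$$

with the diagonal terms $i=j$ either kept in both sums or removed from both. Their main result, Theorem 3.1, concerns times spread over a range of order $\lambda$. It gives the mean squared error, conditional on the times, as $h^4p+\lambda^{-1}q+o(h^4+\lambda^{-1})$ for explicit $p$ and $q$.

Hall and Patil (1994) studied such estimators for random fields, and García-Soidán, Febrero-Bande and González-Manteiga (2004) treated the variogram. Guan, Sherman and Calvin (2004) and Li et al. (2007) obtained central limit theorems under Poisson sampling. I know of no other proof of the HFH theorem, and of no published correction.

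The theorem cannot be proved verbatim. Its formulae omit terms, even for Gaussian processes (Remarks 2.2–2.4), and its fourth-moment hypothesis does not imply the stated value of $q$ (Theorem 2.2). I therefore prove a corrected formula under a strengthened fourth-moment hypothesis. For random designs, that hypothesis holds for every process that HFH offer as satisfying their own.

The simplification has two sources. First, one counting lemma replaces every sum over the random times by its mean. It does the work of the projections, martingales and repeated Rosenthal inequalities in HFH. It also handles the fourfold variance sum and the fourth moments needed to remove $\overline X$, for which their outline gives no details. Second, the mean weights form a single mixture of probability densities, so all the cases of the theorem come from one limit.

The initial decomposition of the estimator, and the use of high moments with the Borel–Cantelli lemma, are taken from HFH. The counting lemma is a crude, vector-valued relative of the concentration inequality of Kim and Vu (2000). Its proof uses the familiar device of sorting a moment expansion by connected components; compare Janson (1988) and Schudy and Sviridenko (2011).

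Results are stated and compared with the original in Section 2, and proved in Section 3. The positive semidefinite modification of $\widehat\rho$, the subject of HFH's Theorem 3.2, is not considered.

## 2. Asymptotic theory

Let $X$ be measurable and stationary, with mean $\mu$ and finite fourth moment, and fix $t$. In the *random design*, $t_i=\lambda U_i$, where $U_1,U_2,\dots$ are independent and identically distributed, and independent of $X$. In the *regular design*, $t_i=\lambda i/n$. The symbol $E$ denotes expectation over $X$ with the times held fixed. The symbol $E_U$ denotes expectation over the design, and has no effect in the regular case. Put

$$
g(u,v,w)=\operatorname{cov}\big[\{X(w+u)-\mu\}\{X(w)-\mu\},\ \{X(v)-\mu\}\{X(0)-\mu\}\big].
$$

The following will be called the *basic conditions*. The function $\rho$ is twice continuously differentiable near $t$, and

$$
\int|\rho|<\infty,\qquad \sup_{u,v}\int|g(u,v,w)|\,dw<\infty. \tag{2.1}
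$$

The kernel is a symmetric probability density of compact support, bounded and piecewise continuous, with $K(0)>0$. The densities $f_1$ of $U_1-U_2$, $f_2$ of $(U_1-U_2,U_3-U_2)$ and $f_3$ of $(U_1-U_2,U_3-U_4,U_2-U_4)$ are bounded, continuous and positive at the origin. Finally,

$$
h\to0,\qquad \lambda\to\infty,\qquad \lambda/n\to0,\qquad n^2h^3/\lambda\to\infty. \tag{2.2}
$$

These are the conditions of HFH, except that their rates must hold with a power of $n$ to spare.

The basic conditions imply that $U_1$ has a density $f\in L^4$. Indeed, the fourth power of $\varepsilon^{-1}P(x<U_1\le x+\varepsilon)$ has integral at most $\varepsilon^{-3}P(\max_{i,j\le4}|U_i-U_j|\le\varepsilon)\le8\sup f_3$, and $f$ is obtained as a weak limit when $\varepsilon\to0$. Thus $f_1(0)=\int f^2$, $f_2(0,0)=\int f^3$ and $f_3(0,0,0)=\int f^4$. For the regular design, take $f$ uniform on $(0,1)$.

The additional *domination condition* is that, for some integrable $\phi\ge0$ and all $u,v,w$,

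$$
|\rho(w)|\le\phi(w),\qquad |g(u,v,w)|\le\phi(w)+\phi(w+u)+\phi(w-v)+\phi(w+u-v). \tag{2.3}
$$

For the regular design, the condition also requires $\phi^*(w)=\sup_{|s|<1}\phi(w+s)$ to be integrable.

If $t=0$ and the diagonal is kept, suppose as HFH do that $nh/\lambda\to c\in[0,\infty]$, and put $\theta=cf_1(0)/\{cf_1(0)+K(0)\}$. Put $\theta=1$ if $c=\infty$, and in all other cases. Define

$$
N=E_U\sum_{i,j}K_{ij},\qquad \kappa_m=N^{-1}E_U\sum_{i,j}K_{ij}\{(t_{ij}-t)/h\}^m,
$$

$$
b=h\kappa_1\rho'(t)+\tfrac12h^2\kappa_2\rho''(t),\qquad \psi=\theta f^2/f_1(0)+(1-\theta)f,
$$

$$
q=\Big(\int\psi^2\Big)\int g(t,t,w)\,dw,\qquad r=\{1+I(t=0)\}\,g(t,t,0)\int K^2 .
$$

**THEOREM 2.1.** *Assume the basic conditions and the domination condition. For the random design, with probability 1,*

$$
E\{\widehat\rho(t)-\rho(t)\}^2=b^2+\lambda^{-1}q+N^{-1}r+o(b^2+h^4+\lambda^{-1}+N^{-1}). \tag{2.4}
$$

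*For the regular design, (2.4) holds with both terms in $N^{-1}$ deleted, along those $n$ for which the estimator is defined, that is, for which $N>0$.*

The two-term form follows when the extra terms are negligible. Let $\kappa=\int z^2K(z)\,dz$ and $p=\frac14\theta^2\kappa^2\rho''(t)^2$.

**COROLLARY 2.1.** *Under the conditions of Theorem 2.1,*

$$
E\{\widehat\rho(t)-\rho(t)\}^2=h^4p+\lambda^{-1}q+o(h^4+\lambda^{-1}) \tag{2.5}
$$

*in each of the following cases, with probability 1 in the first two.*

(a) *The design is random, $t=0$ and the diagonal is kept.*

(b) *The design is random, $\lambda/(n^2h)=o(h^4+\lambda^{-1})$, and either $\rho'(t)=0$ or $f_1$ is Hölder continuous of order $1/4$ near $0$.*

(c) *The design is regular, $nh/\lambda\to\infty$, and either $\rho'(t)=0$ or $t$ is a multiple of $\lambda/n$.*

**REMARK 2.1.** HFH illustrate (2.1) by polynomials in a stationary Gaussian process with integrable covariance $\gamma$. All of these satisfy (2.3), with $\phi$ a multiple of $|\gamma|$. To see this, use the formula of Isserlis (1918): the mean of a product of centered, jointly Gaussian variables is the sum over pairings of the products of covariances. In $g$, the pairings that do not link $\{w,w+u\}$ to $\{0,v\}$ cancel. Each remaining pairing has a factor $\gamma$ evaluated at one of the four arguments in (2.3). The argument for $\rho$ is the same.

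**REMARK 2.2.** Let $p_0,p_1,q_0,q_1$ be the constants of HFH. When $\theta=1$ we have $p=\kappa^2p_0$ and $q=q_0$. Then (2.5) agrees with their (3.1) and (3.3), apart from the factor $\kappa^2$ and the misprint of $p_0$ for $q_0$ in their (3.3). When $t=0$, the diagonal is kept and $c<\infty$, we have $p=\kappa^2p_1$ and

$$
q=\frac{c^2f_3(0,0,0)+2cK(0)f_2(0,0)+K(0)^2f_1(0)}{\{cf_1(0)+K(0)\}^2}\int g(0,0,w)\,dw.
$$

Their $q_1$ lacks the third term of the numerator. That term comes from covariances between distinct diagonal products, which are missing from the expansion after their (4.17).

**REMARK 2.3.** The same term refutes the superefficiency asserted in their (3.2). Take $X$ Gaussian with $\rho(u)=e^{-u^2}$, $f$ uniform on $(0,1)$, $\lambda=n^{0.9}$ and $h=n^{-0.3}$. All their conditions hold, and $c=0$. By Corollary 2.1(a), the mean squared error at $t=0$ is asymptotic to $2\lambda^{-1}\int\rho^2$, which is not $o(h^4+\lambda^{-1})$.

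**REMARK 2.4.** In the same example, let $t\ne0$ or remove the diagonal. Then $N\sim n^{0.8}$ and $r>0$, so the mean squared error has order $n^{-0.8}$, whereas their (3.1) and (3.3) give $n^{-0.9}$. Thus $N^{-1}r$ cannot be dropped from (2.4). This term is not new in kind: its analogue is the leading variance in Theorem 1 of Li et al. (2007).

The next result describes what happens under the basic conditions alone.

**THEOREM 2.2.** (a) *Under the basic conditions, for a random design with $U_1$ bounded, the mean squared error is $O(b^2+h^4+\lambda^{-1}+N^{-1})$ with probability 1.*

*Now take $t=1$, $\lambda=n^{1/2}$, $h=n^{-1/3}$ and $K=\frac12I_{[-1,1]}$. In each case below there is a process that satisfies (2.1), has $\rho=0$ near $1$, and has the stated property.*

(b) *For the uniform random design, $\liminf\lambda E\widehat\rho(1)^2>q$ with probability 1.*

(c) *For the regular design, $\limsup\lambda E\widehat\rho(1)^2=\infty$, although (2.3) holds with an integrable $\phi$.*

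In (b) and (c) all the conditions of HFH are met, and both their formula and (2.4) would give $\lambda E\widehat\rho(1)^2\to q$. So neither part of the domination condition can simply be deleted.

## 3. Proofs

### 3.1. *Proof of Theorem 2.1*

Take $\mu=0$ and $n$ large. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to $E$, and $C$ denotes constants not depending on $n$. The function $g$ is bounded. It is also continuous, because

$$
\|X(u)-X(0)\|_4^4=E\int_0^1|X(s+u)-X(s)|^4\,ds\to0\qquad(u\to0)
$$

by continuity of translation and dominated convergence. After symmetrizing and truncating, we may suppose $\phi$ even and bounded.

For a pair $e=(i,j)$ occurring in the estimator, put $t_e=t_{ij}$ and $W_e=K_{ij}/N$. With $X_i=X(t_i)$, let

$$
S=\sum W_e,\qquad B=\sum W_e\{\rho(t_e)-\rho(t)\},
$$

$$
Q=\sum W_e\{X_iX_j-\rho(t_e)\},\qquad \Delta=\sum W_e(X_i+X_j).
$$

Then

$$
S\{\widehat\rho(t)-\rho(t)\}=B+Q-\overline X\Delta+S\overline X^2, \tag{3.1}
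$$

and $E(B+Q)^2=B^2+V$, where $V=EQ^2$. By the Cauchy–Schwarz inequality, (2.4) follows from

$$
\begin{gathered}
S\to1,\qquad B=b+o(h^2+\lambda^{-1/2}),\\
V=\lambda^{-1}q+N^{-1}r+o(\lambda^{-1}+N^{-1}),\qquad
\|\overline X\|_4+\|\Delta\|_4=o(\lambda^{-1/4}).
\end{gathered}\tag{3.2}
$$

Steps (i)–(iv) prove that (3.2) holds with probability 1 for the random design. Step (v) treats the regular design.

**Step (i): A counting lemma.** For a finite set $A$ of indices, write $U_A=(U_i)_{i\in A}$.

**LEMMA 3.1.** *For each $n$ let $Z=\sum_\alpha Z_\alpha$ be a finite sum, where $Z_\alpha$ is a function of $X$ and $U_{I_\alpha}$, and $1\le|I_\alpha|\le4$. Suppose that, for some $\delta>0$ and every $A$,*

$$
\sum_\alpha E_U\|Z_\alpha\|_4\le C,\qquad
\sum_{\alpha:\,I_\alpha\cap A\ne\emptyset}E_U\big(\|Z_\alpha\|_4\,\big|\,U_A\big)\le C_{|A|}\,n^{-\delta}.
$$

*Then, for every $\beta<\delta/2$, $\|Z-E_UZ\|_4=o(n^{-\beta})$ with probability 1.*

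*Proof.* Subtracting $E_UZ_\alpha$ from $Z_\alpha$ at most doubles both bounds, so assume $E_UZ_\alpha=0$. For $m$ a multiple of 4,

$$
\|Z\|_4^m=\sum_{\alpha_1,\dots,\alpha_m}E(Z_{\alpha_1}\cdots Z_{\alpha_4})\cdots E(Z_{\alpha_{m-3}}\cdots Z_{\alpha_m}).
$$

Each term is linear in every factor $Z_{\alpha_k}$, and is at most $\prod_k\|Z_{\alpha_k}\|_4$ in absolute value. Its $E_U$-mean is zero if one of the sets $I_{\alpha_k}$ is disjoint from all the others.

Otherwise the intersection graph of these sets has at most $m/2$ components. List one set from each component first, and then the rest in such a way that each meets an earlier set. At the cost of a factor $m!$, we may thus assume that each of the last $m/2$ sets meets an earlier one.

Now sum $E_U\prod_k\|Z_{\alpha_k}\|_4$ over $\alpha_m,\alpha_{m-1},\dots,\alpha_1$ in turn, each time conditioning on $U_A$, with $A$ the union of the earlier sets. The first $m/2$ summations each give a factor $O(n^{-\delta})$. The others each give $O(1)$, on separating the sets that meet $A$ from those that do not. Hence $E_U\|Z\|_4^m=O(n^{-m\delta/2})$. Take $m$ large, and apply Markov's inequality and the Borel–Cantelli lemma. □

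**Step (ii): $S$ and $B$.** Put $a=n^2h/\lambda$. Since $a^3=(n^2h^3/\lambda)(n/\lambda)^2n^2$, (2.2) gives $a\ge n^{2/3}$. Let $D=nK(0)$ if $t=0$ and the diagonal is kept, and $D=0$ otherwise. Then

$$
N=\{1+o(1)\}af_1(0)+D,\qquad D/N\to1-\theta.
$$

Let $\nu$ be the probability measure with an atom $D/N$ at $0$ and, elsewhere, density

$$
n(n-1)(\lambda N)^{-1}K\{(t-u)/h\}f_1(u/\lambda).
$$

Put $\psi_0=f$, and $\psi_u(x)=f(x)f(x+u/\lambda)/f_1(u/\lambda)$ for $u\ne0$. Let $T_u/\lambda$ have density $\psi_u$, and write $E_T$ for expectation over independent variables of this kind. Conditioning on $t_{ij}$ gives, for integrable $F$,

$$
E_U\sum W_eF(t_{ij},t_j)=\int E_TF(u,T_u)\,\nu(du). \tag{3.3}
$$

Since $f\in L^4$ and translation is continuous in $L^4$,

$$
|u-t|\le Ch\ \text{ and }\int\psi_u^2\le C\ \text{ on the support of }\nu,\qquad
\int\psi_u\,\nu(du)\to\psi\ \text{ in }L^2. \tag{3.4}
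$$

For $u,v$ in that support or equal to $0$, and any $\chi\ge0$, the Cauchy–Schwarz inequality then gives

$$
E_T\chi(T_u-T'_v)\le C\lambda^{-1}\int\chi,\qquad
\sup_sE_T\chi(s-T_v)\le C\lambda^{-1/2}\Big(\int\chi^2\Big)^{1/2}. \tag{3.5}
$$

By Hölder's inequality, $U_1$ falls in any interval of length $\varepsilon$ with probability at most $C\varepsilon^{3/4}$. At most $|A|^2$ pairs lie inside a set $A$, and at most $2n|A|$ others meet it. Therefore

$$
\sum_{e\text{ meets }A}E_U(W_e\mid U_A)\le C_{|A|}\frac{1+n(h/\lambda)^{3/4}}{a}
=C_{|A|}(a^{-1}+n^{-1/2}a^{-1/4})\le2C_{|A|}n^{-2/3}. \tag{3.6}
$$

The summands of $S$, $B/h$ and $\Delta$ have norm at most $CW_e$, and those of $\overline X$ have norm at most $C/n$. By Lemma 3.1 with $\delta=2/3$,

$$
\|Z-E_UZ\|_4=o(n^{-1/4})\qquad\text{for }Z=S,\ B/h,\ \Delta,\ \overline X. \tag{3.7}
$$

Now $E_US=1$, and $E_UB=b+o(h^2)$ by Taylor's theorem. Since $hn^{-1/4}\le h^2+\lambda^{-1/2}$, the first two parts of (3.2) follow.

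**Step (iii): $V$.** For $e=(i,j)$ and $e'=(k,l)$, put

$$
g_{ee'}=\operatorname{cov}(X_iX_j,X_kX_l)=g(t_e,t_{e'},t_j-t_l),
$$

so that $V=\sum W_eW_{e'}g_{ee'}$. To find $E_UV$, divide the couples $(e,e')$ into three classes.

*Disjoint pairs.* These involve independent design points. They make up a proportion $1-O(n^{-1})$ of the couples of each type, the type recording which of $e,e'$ are diagonal. By (3.3) they contribute $J+O(n^{-1})$, where $J=\iint E_Tg(u,v,T_u-T'_v)\,\nu(du)\nu(dv)$. Explicitly,

$$
\lambda J=\iiint g(u,v,w)\Big\{\int\psi_u(x+w/\lambda)\psi_v(x)\,dx\Big\}\,dw\,\nu(du)\,\nu(dv). \tag{3.8}
$$

As $u,v\to t$ we have $g(u,v,\cdot)\to g(t,t,\cdot)$ in $L^1$, because $g$ is continuous and (2.3) makes the tails uniformly small. The factor in braces is bounded, so we may replace $g(u,v,w)$ by $g(t,t,w)$. By (3.4), the $\nu\times\nu$ average of that factor tends to $\int\psi^2$ for each $w$. Hence $\lambda J\to q$.

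*Overlapping pairs with three indices in all.* Since $f_2$ is bounded, these contribute $O\{n^3(h/\lambda)^2a^{-2}\}=O(n^{-1})$.

*One pair contained in the other, as sets of indices.* Each pair contains at most four ordered pairs, and each weight is at most $C/N$, so these contribute $O(N^{-1})$. If $D>0$, this contribution and $N^{-1}r$ are both $O(n^{-1})$. If $D=0$, the only terms are $e'=(i,j)$ and, when $t=0$, $e'=(j,i)$. For them $W_{e'}=W_e$ and $g_{ee'}=g(t_e,t_e,0)$. As $E_U\sum W_e^2\sim N^{-1}\int K^2$, they contribute $N^{-1}\{r+o(1)\}$.

Put $\tau=\lambda^{-1}+N^{-1}$. Since $n^{-1}=o(\lambda^{-1})$, we have shown that

$$
E_UV=\lambda^{-1}q+N^{-1}r+o(\tau).
$$

The same count with $|g|$ in place of $g$, using (2.1), gives the first hypothesis of Lemma 3.1 for $V/\tau$.

For the second hypothesis we may suppose, by symmetry, that $e$ meets $A$. Condition on the design points indexed by $A\cup\{i,j\}$, and sum $W_{e'}|g_{ee'}|$ over $e'$. The pairs meeting that set contribute $O(n^{-2/3})$ to the conditional mean, by (3.6). The others contribute $O(\lambda^{-1/2})$, by (3.3) and the second bound in (3.5), since $\sup_{u,v}\int g^2\,dw<\infty$. Multiplying by $W_e$ and using (3.6) again gives the total

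$$
O(n^{-2/3}\lambda^{-1/2})=O(n^{-1/6}\tau).
$$

The lemma yields $V=E_UV+o(\tau)$, which proves the third part of (3.2).

**Step (iv): $\overline X$ and $\Delta$.** We have $E_U\overline X=E_TX(T_0)$ and, by (3.3),

$$
E_U\Delta=\int E_T\{X(T_u+u)+X(T_u)\}\,\nu(du).
$$

By (3.7), stationarity and Minkowski's inequality, it suffices to show that $\|E_TX(T_u)\|_4^4=o(\lambda^{-1})$, uniformly over the $u$ allowed in (3.5). This fourth moment equals $E_TM$, where $s_1,\dots,s_4$ are independent copies of $T_u$ and

$$
M=E\prod_{i=1}^4X(s_i)=\rho(s_1-s_2)\rho(s_3-s_4)+g(s_1-s_2,\,s_3-s_4,\,s_2-s_4). \tag{3.9}
$$

Let $\phi_1,\dots,\phi_6$ be the numbers $\phi(s_i-s_j)$, $i<j$. As $M$ is symmetric in the four points, we may label them so that $\phi(s_1-s_2)$ is the largest. Then (2.3) bounds $|M|$ by a constant times the second largest. Hence, for any $\varepsilon>0$,

$$
|M|\le C\sum_{k\ne l}\min(\phi_k,\phi_l)\le C\sum_{k\ne l}\{\min(\phi_k,\varepsilon)+\varepsilon^{-1}\phi_k\phi_l\}. \tag{3.10}
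$$

If $k\ne l$, then $\phi_l$ involves a point that $\phi_k$ does not. Integrating over that point first, (3.5) gives $E_T\phi_k\phi_l\le C\lambda^{-3/2}$. With $\varepsilon=\lambda^{-1/4}$,

$$
\lambda E_T|M|\le C\int\min(\phi,\lambda^{-1/4})+C\lambda^{-1/4}\to0.
$$

This completes the proof of (3.2).

**Step (v): The regular design.** Here $S=1$, and $B=b+o(h^2)$ by Taylor's theorem. Choose $e=(i,j)$ with probability $W_e$. Let $\nu$ be the law of $t_e$, and let $T_u$ have the law of $t_j$ given $t_e=u$. This is uniform on $n(1-|u|/\lambda)$ consecutive grid points; take $T_0$ uniform on all $n$. Then (3.3) holds, and $V=J$ exactly.

Obtain $\widetilde T_u$ from $T_u$ by subtracting an independent variable uniform on $(0,\lambda/n)$. The density $\psi_u$ of $\widetilde T_u/\lambda$ is uniform on a subinterval of $(0,1)$ of length $1-|u|/\lambda$. So (3.4) and (3.5) hold for these variables, with $\psi=f$.

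Let $\chi_n(w)$ be the supremum of $|g(u,v,w+s)-g(t,t,w)|$ over $|u-t|,|v-t|\le Ch$ and $|s|\le\lambda/n$. It tends to zero pointwise and is dominated by a fixed finite sum of translates of $\phi^*$. Thus $\int\chi_n\to0$. By (3.5), replacing $g(u,v,T_u-T'_v)$ by $g(t,t,\widetilde T_u-\widetilde T'_v)$ changes $J$ by $o(\lambda^{-1})$. Hence $\lambda V\to q$, as after (3.8).

Finally, Step (iv) applies after each $\phi(s_i-s_j)$ in (3.10) is bounded by $\phi^*(\tilde s_i-\tilde s_j)$. □

### 3.2. *Proof of Corollary 2.1*

We have $\kappa_m=\int\{(u-t)/h\}^m\nu(du)$. For the random design, the formula for $\nu$ gives $\kappa_2\to\theta\kappa$. In case (a), $\rho'(0)=0$ and $N\ge nK(0)$.

In case (b), $N^{-1}=O(a^{-1})$ is negligible by assumption. If $f_1$ is Hölder continuous of order $1/4$, the symmetry of $K$ gives $\kappa_1=O\{(h/\lambda)^{1/4}\}$, whence $h\kappa_1=o(h\lambda^{-1/4})=o(h^2+\lambda^{-1/2})$.

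In case (c), $\nu$ gives each grid lag $u$ mass proportional to $(1-|u|/\lambda)K\{(t-u)/h\}$. Convergence of Riemann sums gives $\kappa_2\to\kappa$, and symmetry gives $\kappa_1=O(h/\lambda)$ when $t$ is a grid lag.

So $b^2=h^4p+o(h^4+\lambda^{-1})$ in all three cases, and Theorem 2.1 reduces to (2.5). □

### 3.3. *Proof of Theorem 2.2*

For the random design, (2.3) was used only to find the limit of (3.8) and to obtain (3.10). Everything else in Steps (i)–(iv) holds under the basic conditions. In particular,

$$
V=J+N^{-1}r+o(\lambda^{-1}+N^{-1}),\qquad J=O(\lambda^{-1}).
$$

**Part (a).** It suffices to show that $E_TM=O(\lambda^{-1})$ uniformly. The first term in (3.9) has mean $O(\lambda^{-2})$, by (3.5). For the second, integrate first with $s_1-s_2$ and $s_3-s_4$ fixed. By (2.1) and the Cauchy–Schwarz inequality, its mean absolute value is at most

$$
C\lambda^{-1}\Big[\int\Big\{\int\psi_u(x)^2\psi_u(x+y)^2\,dx\Big\}^{1/2}dy\Big]^2\le C\lambda^{-1}\Big(\int\psi_u^2\Big)^2.
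$$

The last step uses the fact that $y$ ranges over a bounded interval.

**Part (b).** Put $\Lambda(x)=\max(1-|x|,0)$ and $\varepsilon_k=4^{-k}$, $k\ge1$. Let $Y_k$ be a centered stationary Gaussian process with covariance $\gamma_k(u)=\Lambda(u/\varepsilon_k)$. Let $\xi_k$ be the stationary symmetric $\pm1$ process that changes sign at the points of a Poisson process of rate $\varepsilon_k/2$; its covariance is $e^{-\varepsilon_k|w|}$. Take all these processes independent, and define the $L^4$-convergent series

$$
X(s)=\sum_k\varepsilon_k^{1/4}\{Y_k(s)+\xi_k(s)Y_k(s+1+2\varepsilon_k)\}.
$$

The functions $\beta_k(u)=\gamma_k(u-1-2\varepsilon_k)$ have disjoint supports $[1+\varepsilon_k,1+3\varepsilon_k]$. Given the $\xi_k$, the process $X$ is centered Gaussian. For $u\ge0$, the conditional covariance of $X(s)$ and $X(s+u)$ is

$$
\sum_k\varepsilon_k^{1/2}\big[\gamma_k(u)\{1+\xi_k(s)\xi_k(s+u)\}+\beta_k(u)\xi_k(s)\big].
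$$

This is bounded and vanishes for $u\ge2$, and its mean $\rho(u)$ vanishes for $u\ge1/4$. By Isserlis' formula, $M$ vanishes unless the four points split into two pairs, each of diameter at most 2. So (3.10) holds with $\phi=I_{[-2,2]}$, and Step (iv) remains valid.

The product $\xi_k(s)\xi_k(s+u)$ depends only on the Poisson points between $s$ and $s+u$. By symmetry, it is uncorrelated with every single value of $\xi_k$. Isserlis' formula therefore gives, for $u,v\ge0$,

$$
g(u,v,w)=g_0(u,v,w)+\sum_k\beta_k(u)\beta_k(v)\,\varepsilon_ke^{-\varepsilon_k|w|},
$$

where $g_0$ is bounded and continuous, and vanishes unless $|w|\le2$ or $|w-v|\le2$. The series has integral at most 2 in $w$. Changing the sign of $u$ or $v$ only translates $g$ in $w$, so (2.1) holds.

Since $\beta_k(1)=0$, we have $g_0(1,1,\cdot)=g(1,1,\cdot)$, and $g_0$ contributes $q+o(1)$ to (3.8). Every term of the series contributes a nonnegative amount. Choose $k$ with $3\varepsilon_k\le h<12\varepsilon_k$. Then $\int\beta_k\,d\nu\sim\varepsilon_k/(2h)>1/24$. The factor in braces in (3.8) tends to 1 uniformly for $|w|\le\lambda^{5/6}$, while $\varepsilon_k^{-1}=O(\lambda^{2/3})$. Hence

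$$
\liminf\lambda J\ge q+2/24^2.
$$

As $B=0$ and $N\sim n^{7/6}$, the claim follows from (3.1).

**Part (c).** The periodic function $P_{d,\varepsilon}(u)=\sum_{j\in\mathbb Z}\Lambda\{(u-jd)/\varepsilon\}$ has nonnegative Fourier coefficients, and so is positive semidefinite. With $L_k=8^k$, let $X$ be centered Gaussian with covariance

$$
\rho(u)=P_{2,1/2}(u)\sum_{k\ge1}2^{-k}\Lambda(u/L_k)\,P_{1/L_k,\,1/L_k^2}(u).
$$

This function is continuous and nonnegative, and vanishes on $[1/2,3/2]$. The $k$th summand has integral $O(2^{-k})$, so (2.1) and (2.3) hold by Remark 2.1.

For $n=L_k^2$ we have $\lambda=L_k$, and the grid spacing is $1/L_k$. The last factor of the $k$th summand then equals 1 at every grid lag, so

$$
\operatorname{var}\overline X\ge2^{-k}n^{-2}\sum_{i,j}P_{2,1/2}(t_{ij})\Lambda(t_{ij}/\lambda)\ge C^{-1}\lambda^{-1/3}.
$$

Moreover, $\Delta/2$ is a mixture of sample means, each omitting a proportion $O(\lambda^{-1})$ of the data. Thus $\|\Delta-2\overline X\|_2=O(\lambda^{-1})$, and (3.1) gives $E\widehat\rho(1)=-\operatorname{var}\overline X+O(\lambda^{-1})$. Along this subsequence, $\lambda E\widehat\rho(1)^2\ge C^{-1}\lambda^{1/3}\to\infty$. □
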